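# LINEAR DISTRIBUTED AVERAGING AND OPTIMIZATION IN POLYNOMIALLY MANY ROUNDS OVER FIXED UNBALANCED GRAPHS WITH NUMBERED IN-LINKS

Claude

*Autonomous unpublished manuscript*

Surplus-based and Push-Pull methods replace the Push-Sum normalization by linear updates, but their known worst-case guarantees are exponential in the number of agents. We show that linearity does not force this cost. Consider at most $n$ anonymous agents on a fixed strongly connected graph with in-degrees at most $\Delta$. Each agent knows $n$, $\Delta$ and its own degrees, and can tell its in-links apart. Every map that linear algorithms can approximate on all such networks is then computed exactly by a time-invariant linear algorithm in $O(\Delta n^6\log^2n)$ rounds, with coefficients independent of the graph. This yields exact averaging, and smooth strongly convex optimization at the accelerated rate. The messages have exponential dimension. If instead the agents know their exact number and draw one private random integer each, a linear algorithm with scalar messages averages exactly in $\mathrm{poly}(n/\delta)$ rounds with probability at least $1-\delta$. All results assume exact arithmetic.

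Keywords: multi-agent systems, distributed optimization, unbalanced graph, finite-time consensus, polynomial identities

Classification: 68W15, 93A14, 90C25, 16R10

## 1. INTRODUCTION

Most distributed optimization methods alternate local gradient steps with some form of averaging, and averaging is itself the simplest quadratic problem. The time needed to average therefore governs how these methods scale with the number $n$ of agents.

For undirected graphs this time is polynomial. Olshevsky and Tsitsiklis [18] proved that smooth algorithms with one variable per agent need order $n^2$ rounds, and asked how much extra variables can gain. Olshevsky [17] obtained linear scaling with a momentum variable, assuming that $n$ is known up to a constant factor.

For unbalanced graphs the standard tool is Push-Sum [10], which divides by a learned Perron vector. It underlies many optimization methods [14, 15], and its worst-case guarantee is of order $n^{O(n)}$ [14]. Sharper bounds [12] involve a spectral gap that can be exponentially small. A second line of work learns nothing about the graph and uses only linear updates. It includes the Surplus-based method of Cai and Ishii [4] and the Push-Pull methods [19, 23]. Cheng and Liang [7] chose the weights from the in-degrees and out-degrees, and observed that their method reduces to that of [4] on quadratic costs. The guarantees for these methods are again exponential in the worst case.

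Fast algorithms are known outside this linear, graph-independent class. Finite-time linear filters can be designed for a given graph [9, 22]. Other algorithms take about $n$ rounds through nonlinear operations: rank tests on the Push-Sum history [5], minima of random samples [6], or, with leaders, comparison of communication histories [8]. We know of no earlier linear algorithm with graph-independent coefficients that has a polynomial guarantee on all strongly connected graphs.

Starting from [7], we ask whether the Push-Sum dynamics and the exponential number of rounds can be removed together. Our contributions, all for fixed strongly connected graphs and exact arithmetic, are the following.

- We prove a compression theorem for anonymous agents that know their degrees and a bound $n$ on their number, and can tell their in-links apart. Anything that linear algorithms can approximate, however slowly, is computed exactly by a time-invariant linear algorithm in polynomially many rounds (Theorem 3.7). This gives exact averaging and accelerated optimization with step size $1/L$ (Theorem 3.8). The message dimension is exponential.
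- If the agents know their exact number and may draw their coefficients at random, then rounds, memory and communication can all be polynomial (Theorem 3.9). Degrees and link numbers are then unnecessary.
- For deterministic linear algorithms, exact averaging needs $\Omega(n^2)$ rounds, and exponentially many when in-links cannot be told apart. The compression theorem in its full generality also needs exponential dimension (Section 4).

Section 2 sets up the model and quotes the tools. Section 3 presents the two algorithms and their analysis. Section 4 gives the examples behind the lower bounds, and Section 5 lists open questions. The lemmas of Section 3 are proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notation and notions

The all-ones vector is $\mathbf 1$ and the identity matrix is $I$. A *word* is a finite sequence of letters from a finite alphabet $\Sigma$. Its length is $|w|$, and the empty word is written $1$. A *polynomial* is a finite linear combination of words, multiplied by concatenation. Its degree is the length of its longest word. Coefficients are complex unless we say otherwise. Substituting square matrices for the letters turns a polynomial into a matrix, with $1$ becoming $I$.

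### 2.2. Graph theory

Let $\mathcal G$ be a directed graph without loops or parallel edges on $\mathcal V=\{1,\dots,\nu\}$. Agent $i$ has in-neighbor set $\mathcal N_{\rm i}^i$ and degree pair $d_i=(d_{\rm i}^i,d_{\rm o}^i)$, consisting of its in-degree and out-degree. In each synchronous round it broadcasts the same message to all its out-neighbors.

**Assumption 1.** The graph is fixed and strongly connected, $2\le\nu\le n$, and all in-degrees are at most $\Delta\le n-1$.

**Assumption 2.** The in-links of each agent $i$ are numbered $1,\dots,d_{\rm i}^i$ in an arbitrary order that does not change with time.

Assumption 2 is the convention of [18]. The numbers are local to the receiver: they reveal no identity, and the sender does not know them. Let $\sigma_p(i)$ be the in-neighbor on link $p$, and put $\sigma_0(i)=i$.

A *network* is a graph together with such a numbering. Let $\mathfrak N$ be the set of networks that satisfy Assumptions 1–2. Since a network is determined by its ordered lists of in-neighbors,

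$$|\mathfrak N|\le n(n+1)^{n\Delta}. \tag{1}$$

### 2.3. Problem formulations

The agents seek the solution $\mathbf x^*$ of

$$\min_{\mathbf x\in\mathbb R^m} f(\mathbf x):=\frac1\nu\sum_{i=1}^\nu f_i(\mathbf x). \tag{2}$$

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the agents know $\mu$ and $L$. We write $\kappa=L/\mu$.

For $f_i(x)=\frac12(x-b_i)^2$, problem (2) is averaging: the agents must compute $J_{\mathcal G}\mathbf b$, where $J_{\mathcal G}=\frac1\nu\mathbf 1\mathbf 1^\top$.

A *linear algorithm* of dimension $q$ has states $\mathbf s_i^t\in\mathbb R^q$, which are also its messages, and

$$\mathbf s_i^0=\mathbf h(d_i)\,b_i,\qquad \mathbf s_i^{t+1}=\sum_{p=0}^{d_{\rm i}^i}A_p^t(d_i)\,\mathbf s^t_{\sigma_p(i)}. \tag{3}$$

The output $x_i^t$ is the first entry of $\mathbf s_i^t$. The vectors $\mathbf h(d)$ and matrices $A_p^t(d)$ may depend on $n$ and $\Delta$, but they are the same for all networks in $\mathfrak N$. The algorithm is *time-invariant* if the matrices do not depend on $t$.

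A *task* is a family of real matrices $W=(W_{\mathcal G})_{\mathcal G\in\mathfrak N}$. It is *attainable* if, for every $\varepsilon>0$, some linear algorithm at some time $t$ satisfies

$$\|(x_i^t)_{i\in\mathcal V}-W_{\mathcal G}\mathbf b\|\le\varepsilon\|\mathbf b\|\qquad\text{for all }\mathcal G\in\mathfrak N\text{ and all }\mathbf b.$$

This covers the output of any linear algorithm at any time, and the limit of any linear algorithm that converges on $\mathfrak N$.

### 2.4. Matrix algebras and isolation

A *representation* of size $k$ assigns a matrix in $\mathbb C^{k\times k}$ to each letter, and hence a matrix $\rho(g)$ to each polynomial $g$. It is *irreducible* if its matrices have no common invariant subspace other than $0$ and $\mathbb C^k$. Two representations are *equivalent* if they differ by a change of basis.

**Lemma 2.1.** (Burnside, Frobenius–Schur; see [11]) An irreducible representation of size $k$ maps the polynomials onto $\mathbb C^{k\times k}$. If $\rho$ and $\rho'$ are irreducible and inequivalent, then $\operatorname{tr}\rho(g)\ne\operatorname{tr}\rho'(g)$ for some $g$.

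**Lemma 2.2.** (Shitov [20]) The unital algebra generated by any set of $k\times k$ matrices is spanned by their products of length at most $2k\log_2k+4k$.

**Lemma 2.3.** (Amitsur and Levitzki [2]) For $r\ge1$, the sum over all permutations

$$S_{2r}(X_1,\dots,X_{2r})=\sum_\pi\operatorname{sgn}(\pi)\,X_{\pi(1)}\cdots X_{\pi(2r)}$$

vanishes identically on $\mathbb C^{k\times k}$ if and only if $k\le r$.

**Lemma 2.4.** (Mulmuley, Vazirani and Vazirani [13]) Give the elements of an $n$-element set independent weights, uniform on $\{1,\dots,M\}$. Any fixed nonempty family of subsets has a unique member of least total weight with probability at least $1-n/M$.

## 3. MAIN RESULTS

### 3.1. Distributed algorithms

Take as letters the pairs $(d,p)$ with $d=(d_{\rm i},d_{\rm o})\in\{1,\dots,\Delta\}\times\{1,\dots,n-1\}$ and $0\le p\le d_{\rm i}$. On a network $\mathcal G$, the letter $(d,p)$ stands for the matrix $P_{d,p}$ defined by

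$$(P_{d,p}\mathbf b)_i=\begin{cases}b_{\sigma_p(i)},&d_i=d,\\0,&\text{otherwise.}\end{cases} \tag{4}$$

Write $g(\mathcal G)$ for the resulting value of a polynomial $g$, and define

$$\mathcal A=\{(g(\mathcal G))_{\mathcal G\in\mathfrak N}:\ g\text{ a real polynomial}\}.$$

This is a real algebra of dimension at most $n^2|\mathfrak N|$.

**Lemma 3.1.** Every attainable task belongs to $\mathcal A$. So does the averaging task $J=(J_{\mathcal G})$.

Order the words by length, and lexicographically within each length. Call a word *basic* if its value in $\mathcal A$ is not a linear combination of the values of earlier words. The set $\mathcal B$ of basic words gives a basis of $\mathcal A$. Thus each $W\in\mathcal A$ has unique real coefficients $c_w$ with

$$W_{\mathcal G}=\sum_{w\in\mathcal B}c_w\,w(\mathcal G)\qquad\text{for all }\mathcal G\in\mathfrak N. \tag{5}$$

The empty word is basic. If $aw$ is basic and $a$ is a letter, then $w$ is basic, since a relation expressing $w$ by earlier words could be multiplied by $a$. The following algorithm is therefore well defined.

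---

**Algorithm 1**

**Initialization:** For each $i\in\mathcal V$, set $x_i^0=g_{i,1}^0=b_i$, and $g_{i,w}^0=0$ for the nonempty words $w\in\mathcal B$.

**Update flows:** For each $i\in\mathcal V$, keep $g_{i,1}^{t+1}=g_{i,1}^t$. For each $aw\in\mathcal B$ with first letter $a=(d,p)$, set

$$g_{i,aw}^{t+1}=\begin{cases}g^t_{\sigma_p(i),w},&d_i=d,\\0,&\text{otherwise,}\end{cases} \tag{S1}$$

and then

$$x_i^{t+1}=\sum_{w\in\mathcal B}c_w\,g_{i,w}^{t+1}. \tag{S2}$$

---

Algorithm 1 is a time-invariant linear algorithm of dimension $|\mathcal B|+1$. Induction on $|w|$ gives

$$g_{i,w}^t=(w(\mathcal G)\mathbf b)_i\qquad\text{for all }t\ge|w|. \tag{6}$$

Its running time is thus bounded by the length of the longest basic word. A dimension count bounds this length only exponentially. Section 3.3 proves a polynomial bound.

The second algorithm uses short messages and random coefficients. Let $\nu=n$, fix an integer $M$, and put $K=nM$. Each agent draws a label $\omega_i$, independently and uniformly from $\{1,\dots,M\}$, and uses it as a relay delay.

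A *transmission* $(\alpha\to\beta,k)$ lasts $K$ rounds. An agent with label $\alpha$ sets $y_i^0$ equal to the number to be sent, and all other agents set $y_i^0=0$. With $y_i^t=0$ for $t<0$, the agents run

$$y_i^t=\sum_{j\in\mathcal N_{\rm i}^i}y_j^{\,t-\omega_j},\qquad t=1,\dots,K. \tag{7}$$

An agent with label $\beta$ records $y_i^k$.

---

**Algorithm 2**

**Initialization:** Each agent $i$ draws $\omega_i$ and sets $x_i=b_i/n$.

**Update flows:** Take the ordered pairs $\alpha\ne\beta$ in $\{1,\dots,M\}$ one at a time. An agent $i$ with label $\alpha$ sets a surplus $s=b_i/n$. Then, for each $(k,l)\in\{1,\dots,K\}^2$ in lexicographic order:

1. Send $s$ by $(\alpha\to\beta,k)$.
2. Send the recorded number back by $(\beta\to\alpha,l)$, and call the result $e$.
3. Replace $s$ by $s-e$ and send $e$ by $(\alpha\to\beta,k)$. An agent $j$ with label $\beta$ adds the recorded number to $x_j$.

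---

The schedule is fixed in advance, and no agent tests a received value. Every update is linear, with coefficients determined by $n$, $M$, the round and the agent's own label.

**Lemma 3.2.** Let the weight of a walk be the sum of the labels along it, omitting the last node. With probability at least $1-n^3/M$, the labels are distinct and, for all $i\ne j$, exactly one walk from $i$ to $j$ has least weight.

### 3.2. Connection with other methods

On the averaging problem, the method of [7] becomes the Surplus-based iteration

$$\begin{bmatrix}\mathbf x^{t+1}\\ \mathbf g^{t+1}\end{bmatrix}=\begin{bmatrix}\Phi&\gamma I\\ I-\Phi&\Psi-\gamma I\end{bmatrix}\begin{bmatrix}\mathbf x^{t}\\ \mathbf g^{t}\end{bmatrix}. \tag{8}$$

Here $\Phi$ is row stochastic with in-degree weights, $\Psi$ is column stochastic with out-degree weights, and $\gamma$ is the step size. In the variables $(x_i,\ g_i/(d_{\rm o}^i+1))$, this is a time-invariant linear algorithm of dimension two. Algorithm 1 belongs to the same class. It has more variables, and it treats different in-links differently.

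Push-Sum is not of the form (3), because its divisor is learned from the graph. The finite-time filters of [9, 22] use the spectrum or the minimal polynomial of one given graph. Taking a common multiple of the minimal polynomials of all graphs gives exponential degree, as Proposition 4.2 shows. Algorithm 1 avoids this because every word in the matrices (4) has its eigenvalues in one set of at most $n^2$ numbers.

Two further ideas are borrowed. The halving in Lemma 3.5 is a noncommutative version of the fact that every function on $N$ Boolean points is a polynomial of degree at most $\log_2N$; see [21]. The closest general tool we know, Shirshov's rewriting with the estimates of Belov and Kharitonov [3], gives quasi-polynomial lengths. Algorithm 2 adapts the use of isolation and signed path counts in [1].

### 3.3. Convergence analysis

For each $\mathcal G\in\mathfrak N$, choose a maximal chain of subspaces of $\mathbb C^\nu$ invariant under all the matrices (4). In an adapted basis every $g(\mathcal G)$ is block upper triangular. There are at most $n$ diagonal blocks, and each is an irreducible representation. Let $\mathcal R$ contain one representative of each equivalence class that occurs. Put

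$$\begin{gathered}R=n^2(n+1)^{n\Delta},\qquad \ell=\lceil4n\log_2(2n)+8n\rceil,\qquad B=2n^3\ell,\\ D=\lceil B(1+\log_2R)\rceil+2\ell,\qquad T=n(D+1).\end{gathered} \tag{9}$$

By (1), $|\mathcal R|\le R$. By Lemmas 2.1 and 2.2,

$$\{\rho(w):|w|\le\ell\}\ \text{ spans }\ \mathbb C^{k\times k}\quad\text{for each }\rho\in\mathcal R\text{ of size }k. \tag{10}$$

We show in four steps that polynomials of degree $D$ interpolate on all of $\mathcal R$.

*1) The first step: from traces to ranks.*

Call a polynomial $e$ a *test* if $\deg e\le(n^2-1)\ell$ and $\rho(e)$ is idempotent for every $\rho\in\mathcal R$. The constant $1$ is a test, and if $e$ is a test then so is $1-e$.

**Lemma 3.3.** For distinct $\rho,\rho'\in\mathcal R$ there is a test $e$ with $\operatorname{rank}\rho(e)\ne\operatorname{rank}\rho'(e)$.

*2) The second step: from ranks to zeros.*

**Lemma 3.4.** Let $e$ be a test, $\rho_0\in\mathcal R$, and $\operatorname{rank}\rho_0(e)=r+1\ge1$. There is a polynomial $g$ of degree at most $B-\ell$ such that $\rho_0(g)\ne0$, while $\rho(g)=0$ for every $\rho\in\mathcal R$ with $\operatorname{rank}\rho(e)\le r$.

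*3) The third step: singling out one representation.*

**Lemma 3.5.** For every nonempty $\mathcal S\subseteq\mathcal R$ there is a polynomial of degree at most $B(1+\log_2|\mathcal S|)$ that is nonzero at exactly one member of $\mathcal S$.

*4) The last step: interpolation.*

**Lemma 3.6.** Given matrices $X_\rho$ of the appropriate sizes, there is a polynomial $g$ of degree at most $D$ with $\rho(g)=X_\rho$ for all $\rho\in\mathcal R$.

We can now prove the compression theorem.

**Theorem 3.7.** Under Assumptions 1–2, let $W$ be an attainable task, or any element of $\mathcal A$. For every network $\mathcal G\in\mathfrak N$ and all data $\mathbf b$, Algorithm 1 satisfies

$$x_i^t=(W_{\mathcal G}\mathbf b)_i\qquad\text{for all }i\in\mathcal V\text{ and all }t\ge T,\qquad T=O(\Delta n^6\log^2n).$$

Its dimension is at most $nR+1=2^{O(n\Delta\log n)}$. In particular, for $W=J$ every agent holds the exact average from round $T$ on.

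*Proof.* Let $w$ be a word of length $T$, and write $w=w_1\cdots w_n$ with $|w_j|=D+1$. By Lemma 3.6 there are polynomials $g_j$ of degree at most $D$ with $\rho(g_j)=\rho(w_j)$ for all $\rho\in\mathcal R$.

Fix $\mathcal G\in\mathfrak N$. In the adapted basis, all diagonal blocks of $(w_j-g_j)(\mathcal G)$ vanish. Since there are at most $n$ diagonal blocks,

$$\big[(w_1-g_1)(w_2-g_2)\cdots(w_n-g_n)\big](\mathcal G)=0. \tag{11}$$

The polynomial in (11) does not depend on $\mathcal G$, and it equals $w$ plus terms of degree less than $T$. The matrices (4) are real, so we may take the real parts of its coefficients. Hence the value of $w$ in $\mathcal A$ is a real linear combination of the values of shorter words, and $w$ is not basic.

Suffixes of basic words are basic, so every basic word has length less than $T$. By Lemma 3.1, $W$ has an expansion (5). The claim about $x_i^t$ now follows from (6) and (S2).

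Finally, $\ell=O(n\log n)$ and $\log_2R=O(n\Delta\log n)$, so (9) gives $T=O(\Delta n^6\log^2n)$. Also $|\mathcal B|\le n^2|\mathfrak N|\le nR$. □

To solve (2), let each agent start from $\mathbf x_i^0=\mathbf z_i^0=\mathbf 0$. At iteration $k$, apply Algorithm 1 with $W=J$ for $T$ rounds, in parallel to all coordinates of the gradients $\nabla f_i(\mathbf z_i^k)$. With $\mathbf u_i^k$ denoting the output, set

$$\mathbf x_i^{k+1}=\mathbf z_i^k-\frac1L\mathbf u_i^k,\qquad \mathbf z_i^{k+1}=\mathbf x_i^{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(\mathbf x_i^{k+1}-\mathbf x_i^k). \tag{12}$$

**Theorem 3.8.** Under Assumptions 1–3, every agent satisfies

$$\|\mathbf x_i^k-\mathbf x^*\|^2\le(1+\kappa)\Big(1-\frac1{\sqrt\kappa}\Big)^k\|\mathbf x^*\|^2 \tag{13}$$

after $k$ gradient evaluations and $kT$ rounds. Thus relative error $\varepsilon\le1/2$ is reached in $O(\Delta n^6\log^2n\cdot\sqrt\kappa\log(\kappa/\varepsilon))$ rounds, with messages of dimension at most $m(nR+1)$.

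*Proof.* By Theorem 3.7 and induction on $k$, all agents hold the same iterates and $\mathbf u_i^k=\nabla f(\mathbf z_i^k)$. So (12) is Nesterov's constant-step method for $f$. By [16, Section 2.2.1],

$$f(\mathbf x_i^k)-f(\mathbf x^*)\le\frac{L+\mu}2\Big(1-\frac1{\sqrt\kappa}\Big)^k\|\mathbf x^*\|^2.$$

Strong convexity gives (13). □

**Theorem 3.9.** Let Assumption 1 hold with $\nu=n$, let $0<\delta<1$, and take $M=\lceil n^3/\delta\rceil$. For each fixed graph, with probability at least $1-\delta$ over the labels, Algorithm 2 returns the exact average at every agent for all data $\mathbf b$. It takes at most $3n^3M^5$ rounds. Each agent broadcasts one real number per round, uses only the sum of the numbers received, and stores $M+O(1)$ real numbers.

*Proof.* Assume the event of Lemma 3.2. Let $N_k(i,j)$ be the number of walks of weight $k$ from $i$ to $j$. Unrolling (7) shows that a transmission $(\omega_i\to\omega_j,k)$ multiplies the number sent by $N_k(i,j)$.

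A pair $(\alpha,\beta)$ changes no output unless both labels are present. So let $\alpha=\omega_i$ and $\beta=\omega_j$. Step $(k,l)$ produces

$$e=N_k(i,j)\,N_l(j,i)\,s$$

and adds $N_k(i,j)\,e$ to $x_j$. Let $k_0$ and $l_0$ be the least weights of walks from $i$ to $j$ and from $j$ to $i$. Both lie in $\{1,\dots,K\}$, and $N_{k_0}(i,j)=N_{l_0}(j,i)=1$.

Before step $(k_0,l_0)$, one of the two counts is zero, so $e=0$ and nothing changes. At that step $e=s=b_i/n$. This amount is added to $x_j$, and the surplus becomes zero. All later steps for this pair therefore have $e=0$. Hence every agent $j$ ends with $x_j=\frac1n\sum_ib_i$.

There are fewer than $M^2$ label pairs, each with $3K^2$ transmissions of $K$ rounds. In (7), agent $j$ needs only its last $\omega_j$ values. □

The event in Theorem 3.9 does not depend on the data. One draw of the labels therefore serves all iterations of (12). Under Assumption 3, the bound (13) then holds for all $k$ with probability at least $1-\delta$, using messages in $\mathbb R^m$.

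## 4. EXAMPLES

Two families of regular graphs show what can and cannot be improved in Theorem 3.7. The statements concern exact computation by deterministic algorithms of the form (3).

**Proposition 4.1.** A linear algorithm that outputs the exact average at round $t$ on all directed cycles with $2$ to $n$ nodes has $t\ge(3/\pi^2+o(1))n^2$.

*Proof.* All agents have degree pair $(1,1)$. So the output is $h(C)\mathbf b$, where $C$ is the cyclic shift and $h$ is a univariate polynomial of degree at most $t$, the same for all cycles. Exactness forces $h(1)=1$, and $h(\zeta)=0$ at every root of unity of order $2,\dots,n$. There are $(3/\pi^2+o(1))n^2$ such roots. □

**Proposition 4.2.** Let $n$ be an odd prime, $\Delta\ge(n-1)/2$, and $Q=\binom{n-1}{(n-1)/2}\ge2^{n-1}/n$.

(a) If the matrices $A_p^t(d)$ are the same for all $p\ge1$, then exact averaging on $\mathfrak N$ takes at least $Q$ rounds.

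(b) If every task in $\mathcal A$ is computed exactly at round $t\ge1$ by some linear algorithm of dimension $q$, then $2n^3tq^2\ge Q$.

*Proof.* For each set $\Gamma\subseteq\{1,\dots,n-1\}$ of size $(n-1)/2$, let agent $i$ receive from the agents $i+c \pmod n$, $c\in\Gamma$. These graphs are strongly connected, and all their agents have the same degree pair. Put $\zeta=e^{2\pi\mathrm i/n}$. The adjacency matrix $H_\Gamma$ has the eigenvector $(\zeta^i)_i$, which has mean zero, with eigenvalue $\lambda_\Gamma=\sum_{c\in\Gamma}\zeta^c$. These $Q$ eigenvalues are distinct, because $\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\mathbb Q$.

In case (a), the output at round $t$ is $h(H_\Gamma)\mathbf b$, where $\deg h\le t$ and $h$ does not depend on $\Gamma$. Exactness gives $h((n-1)/2)=1$ and $h(\lambda_\Gamma)=0$ for all $\Gamma$. Hence $t\ge Q$.

For (b), the family of adjacency matrices belongs to $\mathcal A$. It has at least $Q$ distinct eigenvalues, so $\dim\mathcal A\ge Q$. The task computed at round $t$ is a polynomial function of at most $n^3tq^2+n^2q\le2n^3tq^2$ real coefficients. A polynomial map from a space of smaller dimension cannot be onto $\mathcal A$. □

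## 5. CONCLUSIONS

On fixed strongly connected graphs with numbered in-links, anonymous agents that know their degrees and a bound on their number can complete any attainable linear task exactly in polynomially many rounds. In particular, they need no Push-Sum dynamics to average or to optimize at the accelerated rate. With private random coefficients and known size, scalar messages suffice.

These results determine what linear algorithms can do. They do not give practical methods: the exponents are large, the coefficients (5) come from an exponentially large linear system, and we prove no bound on the amplification of noise. Two questions remain open. Can deterministic anonymous linear averaging use both polynomially many rounds and polynomial dimension? What is the optimal number of rounds between $n^2$ and $\Delta n^6\log^2n$?

## APPENDIX

### Proof of Lemma 3.1

Collect the $r$th state entries of all agents in a vector $\mathbf s_{(r)}^t$. Then (3) reads

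$$\mathbf s_{(r)}^0=\sum_d h_r(d)\,P_{d,0}\,\mathbf b,\qquad \mathbf s_{(r)}^{t+1}=\sum_{(d,p)}\sum_{r'}[A_p^t(d)]_{rr'}\,P_{d,p}\,\mathbf s^t_{(r')}.$$

By induction, $\mathbf s^t_{(r)}=g(\mathcal G)\mathbf b$ for a real polynomial $g$ independent of $\mathcal G$. The space $\mathcal A$ is finite-dimensional and hence closed, so it contains every attainable task.

For averaging, consider the following elements of $\mathcal A$:

$$\Phi=\sum_{(d,p)}\frac{P_{d,p}}{d_{\rm i}+1},\qquad \Psi=\Big(\sum_{(d,p)}P_{d,p}\Big)\Big(\sum_d\frac{P_{d,0}}{d_{\rm o}+1}\Big).$$

On each network, $\Phi$ is row stochastic and $\Psi$ is column stochastic. Both are irreducible with positive diagonal. By the Perron–Frobenius theorem, $\Phi^t\to\mathbf 1\boldsymbol\phi^\top$ and $\Psi^t\to\boldsymbol\psi\mathbf 1^\top$ for positive probability vectors $\boldsymbol\phi$ and $\boldsymbol\psi$.

The product of the two limits is $\theta_{\mathcal G}J_{\mathcal G}$, where $\theta_{\mathcal G}=\nu\,\boldsymbol\phi^\top\boldsymbol\psi\in(0,n]$. This family lies in $\mathcal A$. So does the family of limits

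$$\lim_{t\to\infty}\Big[I-\Big(I-\frac{\theta_{\mathcal G}}nJ_{\mathcal G}\Big)^t\Big]=J_{\mathcal G}.\qquad\square$$

### Proof of Lemma 3.2

Walks of least weight are paths, because the labels are positive. Two distinct least-weight paths from $i$ to $j$ have different node sets. Otherwise, at the first place where they differ, the second path would use an edge that skips a node of the first and lowers its weight.

Apply Lemma 2.4 to the node sets of the paths from $i$ to $j$. The omitted last label is common to all of them, so uniqueness fails with probability at most $n/M$. Two given labels coincide with probability $1/M$. The total failure probability is therefore at most

$$\frac{n^2(n-1)}M+\frac{n(n-1)}{2M}\le\frac{n^3}M.\qquad\square$$

### Proof of Lemma 3.3

Let $Z$ be the set of roots of unity of order at most $n$, and put

$$\chi(z)=z^n\prod_{\zeta\in Z}(z-\zeta).$$

Since $n\ge2$, we have $\deg\chi\le n+1+n(n-1)/2\le n^2$.

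We first show that $\chi(w(\mathcal G))=0$ for every word $w$ and every $\mathcal G\in\mathfrak N$. By (4), the matrix $X=w(\mathcal G)$ represents a partial map $\tau$ on $\mathcal V$. That is, $(X\mathbf b)_i=b_{\tau(i)}$ when $\tau(i)$ is defined, and $(X\mathbf b)_i=0$ otherwise. For each $i$, either $\tau^n(i)$ is undefined or it lies on a cycle of $\tau$ of length at most $n$. In both cases, row $i$ of $X^n(X^k-I)$ vanishes for some $1\le k\le n$. Since $z^n(z^k-1)$ divides $\chi$, row $i$ of $\chi(X)$ vanishes too.

Passing to diagonal blocks gives $\chi(\eta(w))=0$ for all $\eta\in\mathcal R$. For $\zeta\in Z$, define

$$\chi_\zeta(z)=\frac{\chi(z)}{(z-\zeta)\,\chi'(\zeta)}.$$

Each $\zeta$ is a simple root of $\chi$, so $\chi_\zeta(\eta(w))$ is the spectral projection of $\eta(w)$ at $\zeta$. It is idempotent, and

$$\operatorname{tr}\eta(w)=\sum_{\zeta\in Z}\zeta\cdot\operatorname{rank}\chi_\zeta(\eta(w)). \tag{14}$$

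Now consider the algebra generated by the matrices $\operatorname{diag}(\rho(a),\rho'(a))$, $a\in\Sigma$, which have size at most $2n$. By Lemma 2.1, the difference of the traces of the two blocks is a nonzero linear functional on this algebra. By Lemma 2.2, it is nonzero at some word $w$ with $|w|\le\ell$.

By (14), the ranks of $\chi_\zeta(\rho(w))$ and $\chi_\zeta(\rho'(w))$ differ for some $\zeta$. The polynomial $e=\chi_\zeta(w)$ has degree at most $(n^2-1)\ell$ and is the required test. □

### Proof of Lemma 3.4

If $r=0$, take $g=e$. Let $r\ge1$. For polynomials $a_1,\dots,a_{2r}$ of degree at most $\ell$, put

$$g=\sum_\pi\operatorname{sgn}(\pi)\;e\,a_{\pi(1)}\,e\,a_{\pi(2)}\cdots e\,a_{\pi(2r)}\,e.$$

Let $\rho\in\mathcal R$ have size $k$, and put $E=\rho(e)$. Since $E^2=E$,

$$\rho(g)=S_{2r}\big(E\rho(a_1)E,\dots,E\rho(a_{2r})E\big).$$

The algebra $E\,\mathbb C^{k\times k}E$ is isomorphic to the full matrix algebra of size $\operatorname{rank}E$. By Lemma 2.3, $\rho(g)=0$ whenever $\operatorname{rank}E\le r$, however the $a_j$ are chosen.

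For $\rho_0$ the rank is $r+1$, so $S_{2r}$ is nonzero at some elements $X_1,\dots,X_{2r}$ of that algebra. By (10) we can choose the $a_j$ with $\rho_0(a_j)=X_j$, and then $\rho_0(g)\ne0$.

Finally, $r\le n-1$ gives

$$\deg g\le(2r+1)(n^2-1)\ell+2r\ell=(2r+1)n^2\ell-\ell\le B-\ell.\qquad\square$$

### Proof of Lemma 3.5

We first record a reduction. Let $e$ be a test, and let $\mathcal S'$ consist of the members of $\mathcal S$ at which $e$ has its largest rank, assumed positive. Suppose that $g'$ is nonzero at exactly one member $\rho_0$ of $\mathcal S'$.

Lemma 3.4 gives a polynomial $g''$ that is nonzero at $\rho_0$ and vanishes on $\mathcal S\setminus\mathcal S'$. For nonzero square matrices $X$ and $Y$ of equal size, there is a matrix $U$ with $XUY\ne0$. So by (10) there is a word $u$ with $|u|\le\ell$ and $\rho_0(g'ug'')\ne0$. The polynomial $g'ug''$ is nonzero at exactly one member of $\mathcal S$, and

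$$\deg(g'ug'')\le\deg g'+B. \tag{15}$$

Suppose now that all members of $\mathcal S$ have the same size. We show by induction on $|\mathcal S|$ that degree $B\log_2|\mathcal S|$ suffices. If $|\mathcal S|=1$, take the polynomial $1$.

Otherwise, Lemma 3.3 gives a test $e$ whose rank is not constant on $\mathcal S$. The members of largest rank and those of smallest rank form disjoint nonempty sets, so one of these sets has at most $|\mathcal S|/2$ elements. Because all sizes are equal, replacing $e$ by $1-e$ interchanges the two sets. We may therefore assume $|\mathcal S'|\le|\mathcal S|/2$. The largest rank is positive, since the rank is not constant. The induction hypothesis and (15) give degree at most

$$B\log_2(|\mathcal S|/2)+B=B\log_2|\mathcal S|.$$

For general $\mathcal S$, apply the reduction once with $e=1$. Then $\mathcal S'$ consists of the members of largest size, and the previous case applies to it. □

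### Proof of Lemma 3.6

We show by induction on $|\mathcal S|$ that the values $X_\rho$ can be matched on every $\mathcal S\subseteq\mathcal R$ with degree at most $D$. The empty set needs no argument.

For nonempty $\mathcal S$, take the polynomial $h$ of Lemma 3.5, and let $\rho_0$ be the member at which it is nonzero. By induction, some $g_0$ of degree at most $D$ has the prescribed values on $\mathcal S\setminus\{\rho_0\}$.

Since $\rho_0(h)\ne0$, the products $U\rho_0(h)V$ span the full matrix algebra. By (10), so do the matrices $\rho_0(uhv)$ for words $u,v$ of length at most $\ell$. Hence some linear combination $g_1$ of these polynomials $uhv$ satisfies

$$\rho_0(g_1)=X_{\rho_0}-\rho_0(g_0).$$

The polynomial $g_1$ vanishes on $\mathcal S\setminus\{\rho_0\}$ and has degree at most $B(1+\log_2R)+2\ell\le D$. So $g_0+g_1$ has the prescribed values on $\mathcal S$. □
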